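# A Short Proof of the Multiplier Rule for DC Programming under a Relaxed Constant Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu and Li stated a multiplier rule for nondifferentiable DC programs in $\mathbb{R}^d$ with DC inequality and equality constraints, under a relaxed constant rank constraint qualification. We give a short proof by taking approximate multipliers of least norm and counting dimensions. It needs no limiting subdifferentials, no basis for the equality constraints, and neither Carathéodory's nor Farkas' lemma. The rank condition is imposed at every choice of subgradients, which is how the original proof uses it. The printed definition asks for only one choice, and we show that the rule is false under that literal reading.

**Keywords:** DC programming; necessary optimality conditions; relaxed constant rank constraint qualification; least-norm multipliers

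## 1. Introduction

A DC function is a difference of two convex functions. Programs built from such functions cover a large part of nonconvex optimization [1]. Their optimality conditions are most convenient when written with the ordinary subdifferentials of the convex components. Xu and Li [2] (Theorem 1) gave such a condition for problems with DC inequality and equality constraints. Their hypothesis is a nonsmooth form of the relaxed constant rank constraint qualification (RCRCQ) of Minchenko and Stakhovski [3].

The shortest proofs known to us of multiplier rules of this kind follow Andreani, Haeser, Schuverdt and Silva [4]; concise accounts appear in [5] (Section 4) and, for equality constraints, in [6]. A penalty argument going back to McShane [7] produces approximate multipliers. These are rewritten in a basis of the equality gradients, which must be shown to remain a basis nearby. They are rewritten again by a Carathéodory-type lemma, and finally shown to be bounded. Xu and Ye [8] extended this scheme to Lipschitz inequalities, with smooth equalities, using the calculus of limiting subdifferentials. The proof in [2] adapts theirs.

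In this paper, we keep the penalty argument and replace both rewritings by one choice: the approximate multiplier of least norm. This vector is orthogonal to a kernel whose dimension is fixed by RCRCQ. If its norm tended to infinity, that kernel would gain a dimension in the limit. We also replace the nonsmooth calculus by differentiation along a ray.

Least-norm choices are themselves classical. Bertsekas and Ozdaglar [9] use them for exact multipliers, and the continuity of least-norm solutions of linear equations under constant rank is treated in [10]. Kager [11] proves that a fixed finitely generated cone is closed by choosing an extremal representation. Our contribution is to use this kind of choice to handle the signs and the redundancy of the approximate multipliers at once.

One correction to [2] is necessary. Its definition of RCRCQ requires constant rank at *some* choice of subgradients, whereas its proof uses constant rank at a choice that cannot be prescribed. With "some", the theorem is false (Example 1). We prove it with "every", with the same conclusion and no further assumption, and we allow local solutions. The other two theorems of [2] rest on a different constraint qualification and are not treated here.

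Section 2 fixes the notation and the facts used from convex analysis. Section 3 contains the theorem, its proof and two examples. Section 4 concludes.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Sums, differences and scalar multiples of sets are taken elementwise. A convex function $f:\mathbb{R}^d\to\mathbb{R}$ is continuous, and its subdifferential is

$$\partial f(x):=\{u\in\mathbb{R}^d:\ f(y)\ge f(x)+\langle u,y-x\rangle\ \text{ for all } y\in\mathbb{R}^d\}.$$

We use two textbook facts about such functions [12] (Theorems 23.4, 24.4 and 24.7).

**(F1)** The set $\partial f(x)$ is nonempty, convex and compact, and

$$f'(x;v):=\lim_{t\downarrow0}\frac{f(x+tv)-f(x)}{t}=\max_{u\in\partial f(x)}\langle u,v\rangle .$$

**(F2)** If $x^k\to x$ and $u^k\in\partial f(x^k)$, then a subsequence of $\{u^k\}$ converges to a point of $\partial f(x)$.

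Let $I:=\{1,\dots,m\}$ and $I_0:=\{m+1,\dots,n\}$, and let $\varphi,\psi,f_i,g_i:\mathbb{R}^d\to\mathbb{R}$, $i\in I\cup I_0$, be convex. The problem is

$$\text{(DC)}\qquad \inf\ \varphi(x)-\psi(x)\quad\text{s.t.}\quad f_i(x)-g_i(x)\le0,\ i\in I,\qquad f_i(x)-g_i(x)=0,\ i\in I_0 .$$

Its feasible set is $\Omega$, and $I(x):=\{i\in I: f_i(x)=g_i(x)\}$ is the active set at $x\in\Omega$. Put $f_0:=\varphi$, $g_0:=\psi$ and

$$h_i:=f_i-g_i,\qquad D_i(x):=\partial f_i(x)-\partial g_i(x),\qquad i=0,\dots,n.$$

Applying (F1) to $f_i$ and to $g_i$ shows that $D_i(x)$ is nonempty, convex and compact, and that for each $x$ and $v$,

$$h_i'(x;v)=\langle a,v\rangle\quad\text{for some } a\in D_i(x).\tag{1}$$

For continuously differentiable constraints, RCRCQ at $\bar x\in\Omega$ means that, for each $J\subseteq I(\bar x)$, the family $\{\nabla h_i(x): i\in J\cup I_0\}$ has constant rank near $\bar x$ [3].

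## 3. Necessary Optimality Conditions for (DC)

A *selection* at $x$ is a family $(u_i,w_i)_{i\in I\cup I_0}$ with $u_i\in\partial f_i(x)$ and $w_i\in\partial g_i(x)$.

**Definition 1.** A selection $(u_i,w_i)$ at $\bar x\in\Omega$ is *rank-stable* if the following holds. Whenever $x^k\to\bar x$ and selections $(u_i^k,w_i^k)$ at $x^k$ converge to $(u_i,w_i)$, we have

$$\operatorname{rank}\{u_i^k-w_i^k: i\in J\cup I_0\}=\operatorname{rank}\{u_i-w_i: i\in J\cup I_0\}\tag{2}$$

for every $J\subseteq I(\bar x)$ and all large $k$. The system $\Omega$ satisfies *RCRCQ* at $\bar x$ if every selection at $\bar x$ is rank-stable.

**Remark 1.** Read literally, Definition 3 of [2] asks only that one rank-stable selection exist. However, Steps 2 and 3 of the proof of Theorem 1 in [2] apply (2) at limits of subgradients supplied by penalized problems. Nothing ties those limits to a selection fixed in advance, so that proof relies on Definition 1. The two readings agree when all $f_i,g_i$, $i\in I\cup I_0$, are differentiable at $\bar x$.

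**Theorem 1.** *Let $\bar x$ be a local optimal solution of (DC) at which $\Omega$ satisfies RCRCQ in the sense of Definition 1. Then there are $\lambda_i\ge0$, $i\in I(\bar x)$, and $\lambda_i\in\mathbb{R}$, $i\in I_0$, with*

$$0\in\partial\varphi(\bar x)-\partial\psi(\bar x)+\sum_{i\in I(\bar x)\cup I_0}\lambda_i\partial f_i(\bar x)-\sum_{i\in I(\bar x)\cup I_0}\lambda_i\partial g_i(\bar x).\tag{3}$$

**Proof.** The admissible multipliers form the closed cone

$$\Lambda:=\{\lambda\in\mathbb{R}^n:\ \lambda_i\ge0\text{ for } i\in I(\bar x),\ \ \lambda_i=0\text{ for } i\in I\setminus I(\bar x)\}.$$

*Step 1. Penalization.* Define the $C^1$ functions $\theta_i(t):=\max\{t,0\}^2$ for $i\in I$ and $\theta_i(t):=t^2$ for $i\in I_0$. Choose a closed ball $B$ centered at $\bar x$ such that $\bar x$ minimizes $h_0$ on $B\cap\Omega$. Let $x^k$ minimize over $B$ the function

$$F_k(x):=h_0(x)+\tfrac12\|x-\bar x\|^2+k\sum_{i=1}^n\theta_i(h_i(x)).$$

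We have $F_k(x^k)\le F_k(\bar x)=h_0(\bar x)$, and $h_0$ is bounded on $B$. Hence every cluster point $y$ of $\{x^k\}$ is feasible and satisfies $h_0(y)+\frac12\|y-\bar x\|^2\le h_0(\bar x)\le h_0(y)$. Thus $x^k\to\bar x$.

After dropping finitely many terms, $x^k$ is interior to $B$ and $h_i(x^k)<0$ for $i\in I\setminus I(\bar x)$. The numbers $\mu_i^k:=k\,\theta_i'(h_i(x^k))$ therefore form a vector $\mu^k\in\Lambda$.

*Step 2. Approximate multipliers.* For each $v\in\mathbb{R}^d$, the one-variable chain rule gives

$$0\le F_k'(x^k;v)=\langle x^k-\bar x,v\rangle+h_0'(x^k;v)+\sum_{i=1}^n\mu_i^k\,h_i'(x^k;v).$$

By (1), the right side equals $\langle s,v\rangle$ for some $s$ in the compact convex set

$$S_k:=x^k-\bar x+D_0(x^k)+\sum_{i=1}^n\mu_i^kD_i(x^k).$$

So no $v$ satisfies $\langle s,v\rangle<0$ for all $s\in S_k$, and the separation theorem gives $0\in S_k$. That is, there are $u_i^k\in\partial f_i(x^k)$ and $w_i^k\in\partial g_i(x^k)$, $i=0,\dots,n$, such that

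$$A_k\mu^k=b^k:=w_0^k-u_0^k+\bar x-x^k,$$

where $A_k$ is the matrix with columns $u_i^k-w_i^k$, $i=1,\dots,n$.

By (F2), we may pass to a subsequence with $u_i^k\to u_i\in\partial f_i(\bar x)$ and $w_i^k\to w_i\in\partial g_i(\bar x)$ for all $i$. Then $b^k\to b:=w_0-u_0$, and $A_k$ tends to the matrix $A$ with columns $u_i-w_i$. To prove (3), it suffices to find $\lambda\in\Lambda$ with $A\lambda=b$.

*Step 3. Least-norm multipliers.* Let $\lambda^k$ be a point of least norm in the closed set $\{\lambda\in\Lambda: A_k\lambda=b^k\}$, which contains $\mu^k$. Along a subsequence, $J:=\{i\in I(\bar x):\lambda_i^k>0\}$ does not depend on $k$. Then each $\lambda^k$ lies in the subspace

$$E:=\{z\in\mathbb{R}^n: z_i=0\text{ for } i\notin J\cup I_0\}.$$

If $z\in E\cap\ker A_k$ and $|t|$ is small, then $\lambda^k+tz$ still lies in $\Lambda$ and solves $A_k\lambda=b^k$. Minimality therefore gives

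$$\lambda^k\perp E\cap\ker A_k.\tag{4}$$

By (2) and the rank–nullity formula, $E\cap\ker A_k$ and $E\cap\ker A$ have the same dimension $q$ for large $k$.

Suppose that $\|\lambda^k\|\to\infty$. Append $e_0^k:=\lambda^k/\|\lambda^k\|$ to an orthonormal basis $e_1^k,\dots,e_q^k$ of $E\cap\ker A_k$. By (4), these $q+1$ vectors of $E$ are orthonormal. Moreover, $A_ke_0^k=b^k/\|\lambda^k\|\to0$, and $A_ke_j^k=0$ for $j\ge1$. Along a subsequence they thus converge to $q+1$ orthonormal vectors in the $q$-dimensional space $E\cap\ker A$, which is impossible.

Hence $\{\lambda^k\}$ has a cluster point $\lambda$. It lies in $\Lambda$ and satisfies $A\lambda=b$. $\square$

**Remark 2.** Step 1 is the standard penalty argument [6,7]. The savings come after it.

- Step 2 replaces the sum, chain, maximum and difference rules for generalized subdifferentials, and with them Lemma 2 of [2].
- Relation (4) replaces both the basis reduction for the equalities (Lemma 1 of [2]) and the Carathéodory-type lemma (Lemma 1 of [4], Lemma 2.2 of [8]). No linearly independent subfamily of the constraint vectors is ever chosen.
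- RCRCQ is used once, for one index set along one sequence.

The last two points apply equally to smooth programs under RCRCQ. The longer scheme of [4,8] also covers constant positive linear dependence conditions, which we do not consider.

The first example shows that a single rank-stable selection does not suffice. Thus Theorem 1 of [2] fails under the literal reading of its hypothesis.

**Example 1.** Take $d=2$, $m=1$, $n=2$ and

$$\varphi(x)=x_1^2+x_2,\quad \psi=0,\quad f_1(x)=\|x\|,\quad g_1(x)=x_1,\quad f_2=g_2=0.$$

Then $\Omega=[0,\infty)\times\{0\}$, and $\bar x=0$ is the unique optimal solution. The selection $u_1=0$, $w_1=(1,0)$, $u_2=w_2=0$ is rank-stable. Indeed, $u_2^k-w_2^k$ is always zero, and any sequence converging to $u_1-w_1=(-1,0)$ is eventually nonzero.

However, (3) would give $(0,1)+\lambda_1u-\lambda_1(1,0)=0$ for some $u$ with $\|u\|\le1$. Then $\lambda_1^2+1=\|\lambda_1u\|^2\le\lambda_1^2$, which is false.

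The second example shows that Definition 1 allows both nondifferentiability at the solution and redundant constraints.

**Example 2.** Take $d=2$, $m=1$, $n=3$ and

$$\varphi(x)=x_2,\quad\psi(x)=|x_1|,\quad f_1(x)=|x_1|,\quad g_1(x)=x_2,$$

$$f_2(x)=x_1,\quad f_3(x)=x_1+x_1^2,\quad g_2=g_3=0.$$

Then $\Omega=\{0\}\times[0,\infty)$, and $\bar x=0$ is optimal. For any selection at any $x$, the vectors $u_i-w_i$ are $(t,-1)$ with $|t|\le1$, $(1,0)$ and $(1+2x_1,0)$. The rank in (2) is always $1$ for $J=\emptyset$ and $2$ for $J=\{1\}$, so RCRCQ holds. Inclusion (3) holds with $\lambda=(1,c,-c)$ for every $c\in\mathbb{R}$.

## 4. Conclusions

We proved the multiplier rule of Xu and Li for local solutions of (DC), assuming that every selection of subgradients is rank-stable (Theorem 1). One rank-stable selection is not enough (Example 1). Beyond the usual penalization and basic convex analysis, the proof needs only one observation: least-norm approximate multipliers can diverge only if a rank drops in the limit, and RCRCQ excludes this.
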